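# A Strict Hierarchy of M-convex Functions on Jump Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobayashi, Murota, and Tanaka showed that M-convexity on constant-parity jump systems is preserved by splitting, aggregation, convolution, composition, and transformation by networks. These operations build functions of many variables from functions of few variables.

We show that each additional variable beyond two gives functions that cannot be built in this way. For every $n\ge2$, we exhibit a constant-parity jump system in $\{0,1,2\}^{n+1}$ whose indicator function is not obtained by finitely many operations from M-convex functions of at most $n$ variables. The starting functions may have unbounded domains, and the networks may have any size. The proof rests on a decomposition theorem for networks of even delta-matroids whose best assignments violate exactly two edges.

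## 1 Introduction

Jump systems were introduced by Bouchet and Cunningham [1], who proved that they are closed under sum and composition. Murota [10] defined M-convex functions on constant-parity jump systems. Kobayashi, Murota, and Tanaka [6] proved that these functions are closed under splitting, aggregation, convolution, composition, and transformation by networks. See [11] for an extension and [7] for a recent application.

These theorems raise the question of a converse: can a function be assembled from functions of fewer variables? Let $\mathcal G_n$ be the class obtained by finitely many operations from all M-convex functions of at most $n$ variables. Its members may have any number of variables. Our main result (Theorem 3 and Corollary 4) gives

$$\mathcal G_2\subsetneq\mathcal G_3\subsetneq\mathcal G_4\subsetneq\cdots .$$

The separating example $J_m$, for $m\ge3$, consists of the points of even component sum in $\{0,1,2\}^m$, with all vertices of the cube removed except $\mathbf 0$. Every finite construction of $J_m$ must use a starting function that has at least $m$ variables and whose domain has total width at least $2m$. Both bounds are attained by $J_m$ itself.

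Earlier limitations concern particular kinds of building blocks (Table 1). The closest result is due to Kazda, Kolmogorov, and Rolínek [5]. They found an even delta-matroid on six elements that is not realized by matchings, whereas all those on at most five elements are [2]. In our setting the building blocks need not come from graphs or matrices, and their domains may be unbounded. We know of no published result that separates consecutive classes $\mathcal G_n$ at every level.

Table 1: Limitations of constructions.

| Building blocks | Not obtained | Reference |
|---|---|---|
| Binary submodular functions | Some submodular functions of four variables | Živný, Cohen, and Jeavons [13] |
| Matchings | An even delta-matroid on six elements | Kazda, Kolmogorov, and Rolínek [5] |
| Matroids, with weighted induction and contraction | Some valuated matroids | Husić, Loho, Smith, and Végh [3] |
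| Skew-symmetric matrices | Two even delta-matroids on six elements | Noble and Williams [12] |
| All M-convex functions of $n\ge2$ variables | A jump system in $n+1$ variables | This paper |

Several ideas are borrowed. The missing vertices of $J_m$ follow the examples of Jensen and Korte [4] and Lovász [8] for the oracle complexity of matroid parity. Moving a violated constraint by repeated exchanges is the method of [1] and [5]. Our decomposition is modeled on the Gallai–Edmonds decomposition and on the principal partition of a double circuit; see [9]. The main new step is to take two assignments at minimum distance and show that each must copy every move of the other. We use it in Theorem 7 and again in Section 6.

Our results concern exact, finite constructions. Limits of such constructions are not considered.

## 2 Definitions and Main Theorem

Let $V$ be a finite set. We write $\chi_i$ for the unit vector of $i\in V$, $\mathbf 1$ for the all-one vector, and $x(U)=\sum_{i\in U}x(i)$. An *$(x,y)$-increment* is a vector $s=\pm\chi_i$ with $\|x+s-y\|_1<\|x-y\|_1$.

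A nonempty set $J\subseteq\mathbf Z^V$ is a *constant-parity jump system* if $x(V)$ has constant parity on $J$ and the following holds.

**(J)** For $x,y\in J$ and an $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies $x+s+t\in J$.

A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $\operatorname{dom}f=\{x\mid f(x)<+\infty\}\ne\emptyset$ is *M-convex* if the following holds.

**(M)** For $x,y\in\operatorname{dom}f$ and an $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

The domain of an M-convex function is a constant-parity jump system. Conversely, the indicator function of such a system is M-convex, by a theorem of Geelen [10]. A constant-parity jump system in $\{0,1\}^V$ is an *even delta-matroid*. The *width* of $f$ is the possibly infinite number
$$\sum_{i\in V}\sup\{x(i)-y(i)\mid x,y\in\operatorname{dom}f\}.$$

We consider the following operations.

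- *Basic operations:* renaming, translating, or negating variables; fixing a variable to zero; adding a variable constrained to be zero; multiplying by a positive constant; adding a separable convex function; and taking a direct sum.
- *Splitting:* substituting a sum of new variables for a variable.
- *Aggregation:* taking the infimum of $f(x)$ subject to prescribed sums over the blocks of a partition of $V$.
- *Convolution:* $x\mapsto\inf_y\{f_1(y)+f_2(x-y)\}$.
- *Composition:* $(x_1,x_2)\mapsto\inf_y\{f_1(x_1,y)+f_2(x_2,y)\}$.
- *Transformation by a network:* $y\mapsto\inf\{f(x)+\sum_a\phi_a(\xi(a))\}$, taken over $x$ and integer flows $\xi$ in a digraph with supply $x$ at the entrances, demand $y$ at the exits, and conservation elsewhere. Each $\phi_a$ is convex.

Univariate convex functions may equal $+\infty$ outside an interval. An operation is applied only when its result has nonempty domain and does not take the value $-\infty$.

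**Theorem 1** ([6]). *These operations preserve M-convexity.*

A family $\mathcal F$ of M-convex functions *generates* $f$ if $f$ is obtained from members of $\mathcal F$ by finitely many operations. Members may be used repeatedly, and intermediate functions may have any number of variables.

Define
$$J_m=\{\mathbf 0\}\cup\Bigl\{x\in\{0,1,2\}^m\ \Big|\ \sum_i x(i)\text{ is even, and }x(i)=1\text{ for some }i\Bigr\}.$$

**Lemma 2.** *$J_m$ is a constant-parity jump system.*

*Proof.* Let $x,y\in J_m$ and let $s$ be an $(x,y)$-increment. If $\|x+s-y\|_1=1$, take $t=y-x-s$. Otherwise this distance is at least three. Since $x+s$ has odd component sum, one of its coordinates equals 1. That coordinate contributes at most one to the distance, so there is an increment $t$ in another coordinate. Then $x+s+t\in J_m$. □

The main theorem uses only some of the points of $J_m$. It is proved in Section 5.

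**Theorem 3.** *Let $m\ge3$, and let $f$ be M-convex with $\operatorname{dom}f\subseteq\{0,1,2\}^m$. Suppose that*
$$\operatorname{dom}f\cap\{0,2\}^m=\{\mathbf 0\},\qquad 2\cdot\mathbf 1-\chi_i-\chi_j\in\operatorname{dom}f\quad(i\ne j).\tag{1}$$
*Then every family of M-convex functions that generates $f$ has a member with at least $m$ variables and width at least $2m$.*

**Corollary 4.** *For $n\ge2$, the indicator function of $J_{n+1}$ belongs to $\mathcal G_{n+1}\setminus\mathcal G_n$. For $m\ge3$, there is an even delta-matroid on $2m$ elements whose indicator function is not generated by the M-convex functions of width less than $2m$.*

*Proof.* The set $J_m$ satisfies (1), which gives the first assertion. For the second, split each variable of $J_m$ into two and restrict to $\{0,1\}^{2m}$. Aggregation recovers $J_m$ from the resulting even delta-matroid. □

Theorem 3 fails for $m=2$. The set $J_2=\{(0,0),(1,1)\}$ is obtained from $\{0\}$ by splitting, negating a variable, and imposing bounds.

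## 3 Boolean Networks

In this section we turn a construction of $f$ into a system of constraints on 0-1 variables.

A *Boolean network* has a finite set $H$ of *half-edges*, partitioned into sets $H_v$ indexed by *nodes* $v$. Each $H_v$ is partitioned into *bundles* $B_1,\dots,B_r$. The node carries a relation
$$D_v=\{z\in\{0,1\}^{H_v}\mid (z(B_1),\dots,z(B_r))\in K_v\},\tag{2}$$
where $K_v\subseteq\prod_i\{0,\dots,|B_i|\}$ is a constant-parity jump system. Thus $D_v$ is invariant under permutations within a bundle.

The set $H$ is also partitioned into pairs called *edges*. Each edge requires its two values either to be equal or to be different. A *state* is a vector $z\in\{0,1\}^H$ whose restriction $z_v$ to $H_v$ lies in $D_v$ for every $v$. An edge whose requirement is violated is a *defect* of $z$.

We write $z\oplus h$ or $z\oplus X$ for the result of flipping a half-edge $h$ or a set $X$ of half-edges. By Theorem 1, each $D_v$ is an even delta-matroid, so it has the following property.

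**(E)** If $a,b\in D_v$ differ at $h$, then they differ at some $h'\ne h$ with $a\oplus h\oplus h'\in D_v$.

We call this *exchanging $a$ toward $b$ at $h$*.

Put $n=m-1$. Our network will have $n$ *label nodes*, each with one bundle of size two and relation $\{00,11\}$. The common value at the $k$th label node is called *label $k$*.

**Lemma 5.** *Suppose that $\mathcal F$ generates a function $f$ as in Theorem 3. Then there is a Boolean network with $n$ label nodes and distinct edges $p,q,e_1,\dots,e_n$, where $e_k$ is incident to the $k$th label node, with the following properties.*

**(N0)** *For each node $v$ with more than one bundle, some member of $\mathcal F$ has width at least $|H_v|$ and at least as many variables as $v$ has bundles.*

**(N1)** *Every state has a defect.*

**(N2)** *Some state has defect set $\{p,q\}$, and all labels are 0 in every such state.*

**(N3)** *For each $k$, some state $T_k$ has defect set $\{p,e_k\}$ and all labels equal to 1.*

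**(N4)** *For $k\ne l$, some state has defect set $\{e_k,e_l\}$.*

*Proof.* A *sum relation* is an equation $y_1+\dots+y_r=c$ in integer variables, each restricted to an interval. We first describe $\operatorname{dom}f$ by a finite system of the following form. There are relations on disjoint sets of variables, each a sum relation or the domain of a member of $\mathcal F$. Some disjoint pairs of variables are linked by $y=y'$ or $y=-y'$. The set described is the projection of the solution set to the unlinked variables.

Every operation preserves the existence of such a description. Direct sum takes the disjoint union of two systems, and composition adds links. Renaming and multiplication by a positive constant need no new relation. The remaining basic operations, splitting, and aggregation attach sum relations. Convolution is an aggregation of a direct sum. For transformation by a network, use a sum relation at each vertex, with variables $\xi(a)$ and $-\xi(a)$ at the two ends of each arc $a$, and impose $\xi(a)\in\operatorname{dom}\phi_a$.

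Choose one solution for each point of the finite set $\operatorname{dom}f$. Restrict each variable to the smallest interval containing its values in these solutions. The set described is unchanged, and each relation remains a constant-parity jump system.

Replace a variable $y\in[\alpha,\alpha+d]$ by $d$ half-edges with sum $y-\alpha$. These form a bundle if $d>0$, except that all half-edges of a sum relation are placed in one bundle. Linked variables have equally many half-edges. Pair them, requiring equal values for $y=y'$ and different values for $y=-y'$. Assignments satisfying these edges and the node relations give exactly the integer solutions.

Each of the $m$ unlinked variables has two half-edges. For $k\le n$, join those of $x(k)$ by equality edges to a new label node, and call one of these edges $e_k$. Join those of $x(m)$ by equality edges $p,q$ to two new nodes with relation $\{1\}$.

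Property (N0) holds by construction. A state without defects would give a point of $\operatorname{dom}f\cap\{0,2\}^m$ with $x(m)=2$, so (N1) follows from (1). The states with defect set $\{p,q\}$ correspond to $x=\mathbf 0$, which gives (N2). The points $2\cdot\mathbf 1-\chi_k-\chi_m$ and $2\cdot\mathbf 1-\chi_k-\chi_l$ give (N3) and (N4). □

## 4 States with Two Defects

In this section we consider any Boolean network satisfying (N1), together with a state $z^0$ that has exactly two defects.

Let $z$ have two defects, one of which contains $h\in H_v$. If $h'\in H_v\setminus\{h\}$ and $z\oplus h\oplus h'$ is a state, we call $(h,h')$ a *move* at $v$. By (N1), $h'$ does not belong to the other defect. Hence the move takes one defect to the edge containing $h'$ and leaves the other untouched. It is reversed by $(h',h)$. Exchanging $z_v$ toward any member of $D_v$ that differs from it at $h$ produces a move.

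Let $\Omega$ be the set of states reachable from $z^0$ by moves.

**Lemma 6.** *Let $z\in\Omega$, and let $z'$ be any state with two defects. Either defect of $z$ can be brought to a defect of $z'$ by a sequence of moves that leaves the other defect untouched. Only half-edges differing from $z'$ are flipped, and the final state agrees with $z'$ on the edge reached.*

*Proof.* While the current state differs from $z'$ on a half-edge of the chosen defect, exchange toward $z'$ there. Each move decreases the Hamming distance to $z'$. □

We call this a *walk toward $z'$*. By walking both defects in turn, we see that the defect set of $z'$ occurs in $\Omega$.

An edge, and each of its half-edges, is *live* if the edge is a defect of some state in $\Omega$. All other half-edges are constant on $\Omega$. If $\{e,e'\}$ is a defect set and $g$ is live, Lemma 6 shows that $\{g,e\}$ or $\{g,e'\}$ is a defect set. Consequently, the live edges are partitioned into *classes* such that two edges form a defect set exactly when they lie in different classes.

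For a set $C$ of edges, let $H_C$ be its set of half-edges and $z_C$ the restriction of $z$ to $H_C$. The states with a defect in a given class have a product structure.

**Theorem 7.** *Suppose that $z,z'\in\Omega$ both have a defect in a class $C$. Then the vector equal to $z$ on $H_C$ and to $z'$ elsewhere belongs to $\Omega$.*

*Proof.* Call the defect outside $C$ the *outer defect*. Its moves flip no half-edge of $C$, since two defects cannot lie in one class. Among all pairs $(a,b)$ reachable from $(z,z')$ by moving outer defects, take one at minimum Hamming distance.

In any such closest pair, $a$ and $b$ agree on the outer defect of $a$. Otherwise an exchange of $a$ toward $b$ would decrease the distance. In particular, they have the same outer defect.

Let $(h,h')$ move this defect in $a$, giving $a'$. Exchange $b$ toward $a'$ at $h$, giving $b'=b\oplus h\oplus h''$. Then
$$\|a'-b'\|_1=\|a'-b\|_1-2\le\|a-b\|_1.$$
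Equality must hold, so $(a',b')$ is closest and $a(h')=b(h')$. Since $a'$ and $b'$ agree on the new outer defect, we have $h''=h'$. Thus $b$ copies the move of $a$, and the set on which they differ is unchanged. Symmetrically, $a$ copies every move of the outer defect of $b$.

By Lemma 6, the outer defect can reach every live edge outside $C$. Hence $a$ and $b$ agree outside $H_C$. Now return $b$ to $z'$, and let $a$ copy the moves. This gives the required state. □

Let $I_C$ be the set of vectors $z_C$, where $z\in\Omega$ has a defect in $C$. We call these the *inner configurations* of $C$. By Theorem 7 and the constant parity of $D_v$, they all have the same parity on $H_v\cap H_C$. We say that $v$ *serves* $C$ in a state if the state has the opposite parity on $H_v\cap H_C$.

**Lemma 8.** *Let $C$ be a class and $z\in\Omega$.*

1. *If $z$ has no defect in $C$, then $z_C=u\oplus h$ for some $u\in I_C$ and some half-edge $h$ of the defect of $u$. The node containing $h$ is the only node serving $C$.*
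2. *A move at $v$ from $C$ to another class $C'$ makes $v$ start serving $C$ and stop serving $C'$. The number of classes served by each node is constant on $\Omega$.*
3. *If $z$ has a defect in $C$, then moves inside $C$ can change $z_C$ to any member of $I_C$.*

*Proof.* For the first assertion, move the defects until one first enters $C$. Exactly one half-edge of $C$ has then been flipped. The second assertion follows by comparing parities before and after a move.

For the third, join $z$ by moves to a state with the desired inner configuration, and list the inner configurations of $C$ that occur. Two consecutive distinct ones differ in two half-edges $h,h'$, where $h$ lies in the defect of the first. They arise either from a move inside $C$, or from an exit through $h$ and a later entry through $h'$. In the latter case both half-edges belong to the node serving $C$ in between. By Theorem 7, each change is a move when the values outside $H_C$ are kept equal to those of $z$. □

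The next lemma extends the product structure, at a single node, to some states with no defect in $C$.

**Lemma 9.** *Let $z\in\Omega$ have no defect in $C$, and write $z_C=u\oplus h$ with $u\in I_C$. Let $v$ be a node. Assume that $h\notin H_v$, or that $h$ is constant on $I_C$. For $u'\in I_C$, put*
$$\Delta=\{g\in H_v\cap H_C\mid u(g)\ne u'(g)\}.$$
*Then $z_v\oplus\Delta\in D_v$.*

*Proof.* Suppose that $z_C\oplus g\in I_C$. Under the first assumption, $g$ lies at the same node as $h$. Under the second, $g=h$. In both cases,
$$g\notin\Delta,\quad\text{and }z_C\oplus g\text{ agrees with }u\text{ on }H_v\cap H_C.\tag{3}$$

Take a sequence of moves $z=z^{(0)},\dots,z^{(r)}$ in which only the last state has a defect in $C$. By (3) and Theorem 7, $z^{(r)}_v\oplus\Delta\in D_v$. We prove the same for the earlier states by descending induction.

Let $(g,g')$ be the move from $z^{(i)}$ to $z^{(i-1)}$. We may assume that it takes place at $v$. Neither $g$ nor $g'$ lies in $\Delta$. Exchange $z^{(i)}_v\oplus\Delta$ toward $z^{(i-1)}_v$ at $g$. If the second half-edge flipped is $g'$, we are done.

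Otherwise we obtain a member of $D_v$ that differs from $z^{(i)}_v$ at $g$, and elsewhere only within $\Delta$. A further exchange gives a move $(g,g'')$ of $z^{(i)}$ with $g''\in\Delta$. For $i<r$, this contradicts (3). For $i=r$, the entry into $C$ took place at $v$, so $h$ is constant on $I_C$ and $g=h$. The move $(h,g'')$ changes $h$ while keeping the defect in $C$, again a contradiction. □

Call a bundle *rigid* if there is $\alpha\in\{0,1\}$ such that each of its live half-edges has value $\alpha$ in every inner configuration of its class.

**Lemma 10.** *A bundle containing half-edges of two different classes is rigid.*

*Proof.* Let $h\in H_C$ and $h'\in H_{C'}$ lie in the bundle, with $C\ne C'$. Choose any inner configurations whose defects contain $h$ and $h'$, respectively. By Theorem 7, they occur together in some $z\in\Omega$. If $z(h)\ne z(h')$, swapping these values removes both defects, contrary to (N1). Thus there is a single value $\alpha$ taken by every half-edge of the bundle whenever it lies in a defect.

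Suppose that another inner configuration of $C$ gives $h$ the value $1-\alpha$. By Theorem 7 and (E), $z$ has a move $(h,g)$ with $g\in H_C$. By symmetry within the bundle, $(h',g)$ is also a move. It either removes both defects or puts both in $C$, which is impossible. □

## 5 The Lower Bound

We return to the network of Lemma 5 and choose $z^0$ with defects $p,q$. We shall find a node that needs a separate bundle for each label.

By (N3) and (N4), the edges $p,e_1,\dots,e_n$ lie in distinct classes. Let $C_k$ be the class of $e_k$. Flipping the $k$th label node moves a defect between its two edges, and these edges cannot form a defect set by (N1). Hence both lie in $C_k$, and a label node never serves a class.

In a state with defect $p$, call the other defect *free*. Let $z^1$ be obtained from $z^0$ by walking the free defect toward $T_1$. Label 1 of $z^1$ equals 1. Let $\mathcal A$ be the set of states reachable from $z^1$ by moving the free defect through states in which at least one label equals 1. Let $Y$ be the set of free defects of states in $\mathcal A$.

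A walk of the free defect toward $T_k$ never lowers a label. If it starts in $\mathcal A$, it therefore stays in $\mathcal A$. It ends with free defect $e_k$ and label $k$ equal to 1.

**Lemma 11.** *The set $Y$ is a union of classes. It contains $C_1,\dots,C_n$ and contains neither $p$ nor $q$.*

*Proof.* For a given $k$, choose $l\ne k$, which is possible since $n\ge2$. Walk toward $T_l$ and then toward $T_k$. Moves inside $C_k$ now preserve label $l=1$, so $C_k\subseteq Y$ by Lemma 8(3). Moves inside any class other than $C_1,\dots,C_n$ preserve all labels. Hence such a class lies in $Y$ whenever it meets $Y$. Finally, $p\notin Y$ by definition, and $q\notin Y$ by (N2). □

Reverse the walk from $z^0$ to $z^1$, and consider the first move that takes the free defect out of $Y$. From now on, $v$ is the node of this move and $z^*$ is the resulting state. By Lemma 8(2), the number of classes in $Y$ not served by $v$ has a constant value $\gamma$ on $\mathcal A$, and equals $\gamma-1$ in $z^*$. Since $v$ serves a class, it is not a label node.

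We isolate $v$ by allowing the other nodes to serve nothing. For each class $C\subseteq Y$, fix a state $z^C\in\Omega$ with a defect in $C$. For $w\ne v$, let $F_{w,C}$ be the relation on $H_w\cap H_C$ obtained from $D_w$ by fixing its other half-edges as in $z^C$. It satisfies (E). By Theorem 7, it contains the restriction of every member of $I_C$.

A *reduced configuration* is a 0-1 vector $t$ on $H_v\cup H_Y$ such that
$$t_v\in D_v,\qquad t|_{H_w\cap H_C}\in F_{w,C}\quad(w\ne v,\ C\subseteq Y).$$
It has labels, just as a state does. Let $\delta(t)$ be its number of defects in $Y$.

A *shadow* of $z\in\Omega$ is obtained by restricting $z$ to $H_v\cup H_Y$ and making the following changes. For each class $C\subseteq Y$ served by a node $w\ne v$, flip one half-edge at $w$ to obtain an inner configuration of $C$. By Lemma 8(1), shadows exist and are reduced configurations. They have the same labels as $z$, and
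$$\delta(s)=\gamma\ \text{ for shadows of states in }\mathcal A,\qquad\delta(s)=\gamma-1\ \text{ for shadows of }z^*.\tag{4}$$

The following lemma is proved in Section 6.

**Lemma 12.** *Let $t$ be a reduced configuration with $\delta(t)\le\gamma$ and some label equal to 1. Then $\delta(t)=\gamma$. Moreover, for every $z\in\mathcal A$, the vector equal to $z$ on $H_v\cap H_Y$ and to $t$ on $H_v\setminus H_Y$ belongs to $D_v$.*

The state $z^*$ has no defect in $Y$. For each $k$, write $z^*_{C_k}=u_k\oplus h_k$ with $u_k\in I_{C_k}$.

**Lemma 13.** *For each $k$, the half-edge $h_k$ belongs to $H_v$, and its bundle is not rigid.*

*Proof.* Choose $u'\in I_{C_k}$ with label $k$ equal to 1, and let $\Delta\subseteq H_v$ be the set of half-edges at $v$ on which $u_k$ and $u'$ differ.

Suppose that $h_k\notin H_v$. Take a shadow of $z^*$ equal to $u_k$ on $H_{C_k}$, and replace $u_k$ by $u'$. By Lemma 9, the result is a reduced configuration. It has a label equal to 1 and $\gamma-1$ defects, contrary to Lemma 12. Hence $h_k\in H_v$.

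Suppose next that the bundle $B$ of $h_k$ is rigid, with value $\alpha$. We enlarge the network. Add a half-edge $h^*$ to $B$, translate $K_v$ by $\alpha$ in the coordinate of $B$, and join $h^*$ by an equality edge to a new node with relation $\{\alpha\}$. The states with $h^*=\alpha$ are exactly the old states, so (N1)–(N4) still hold.

We claim that no move $(h,h^*)$ is possible from a state in $\Omega$. By the bounds on $K_v$ in (2), the half-edges of the enlarged bundle cannot all equal $1-\alpha$. After such a move, therefore, some old half-edge $g\in B$ has value $\alpha$. If $g=h$, then $h$ had value $1-\alpha$ while lying in a defect, contrary to rigidity. If $g\ne h$, swapping $g$ and $h^*$ shows that $(h,g)$ is a move in the old network. This move leaves $g$ in a defect with value $1-\alpha$, again contrary to rigidity.

Thus $\Omega$, its classes, $\mathcal A$, $Y$, and $z^*$ are unchanged. Lemma 12, whose proof does not use (N0), applies to the enlarged network.

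Since $h_k$ is constant on $I_{C_k}$, Lemma 9 gives $z^*_v\oplus\Delta\in D_v$. This vector agrees with $u'\oplus h_k$ on $H_v\cap H_{C_k}$, and has $h_k=1-\alpha$ and $h^*=\alpha$. We may swap these two values. Consequently, we obtain a reduced configuration $t$ from a shadow of $z^*$ by putting $u'$ on $H_{C_k}$ and flipping $h^*$. It has label $k$ equal to 1 and $\delta(t)=\gamma$.

Choose $z\in\mathcal A$ whose free defect contains $h_k$. Then $z(h_k)=\alpha$. By Lemma 12, some member of $D_v$ agrees with $z$ on $H_v\cap H_Y$ and has $h^*=1-\alpha$. Swap its values at $h_k$ and $h^*$. The result differs from $z_v$ at $h_k$ and nowhere else in $H_Y$. Exchanging toward it at $h_k$ moves the free defect of $z$ out of $Y$ without changing a label. This contradicts the definition of $Y$. □

*Proof of Theorem 3.* By Lemmas 10 and 13, all live half-edges in the bundle of $h_k$ belong to $C_k$. Thus $h_1,\dots,h_n$ lie in distinct bundles of $v$.

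Moreover, $|H_v\cap H_{C_k}|\ge2$. Otherwise $h_k$ would be constant on $I_{C_k}$ by parity. It would also be the only live half-edge of its bundle, making that bundle rigid.

The node $v$ serves $C_1,\dots,C_n$ in $z^*$, so it serves at least $n$ classes in every state of $\Omega$. In a state with defects $e_1,e_2$, at least two of these classes are different from $C_1,\dots,C_n$. Each has a live half-edge at $v$, outside the $n$ bundles already found.

Hence $v$ has at least $n+1=m$ bundles and at least $2n+2=2m$ half-edges. The theorem follows from (N0). □

## 6 Proof of Lemma 12 for Reduced Configurations

We adapt the proof of Theorem 7, now comparing a shadow with a reduced configuration.

A *step* of a reduced configuration flips a half-edge of a defect in $Y$ and another half-edge at the same node, and must yield a reduced configuration. A step never increases $\delta$. It decreases $\delta$ if it flips a half-edge outside $H_Y$.

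Let $t$ be as in Lemma 12. Consider triples $(z,s,r)$ such that:

- $z\in\mathcal A$, and $s$ is a shadow of $z$;
- $r$ is obtained from $t$ by zero or more steps;
- some label equals 1 in both $z$ and $r$.

Such a triple exists. Indeed, if label $k$ of $t$ equals 1, walk $z^1$ toward $T_k$ and take $r=t$. Call a triple *optimal* if it minimizes $\|s-r\|_1$. Its *difference set* is the set of half-edges on which $s$ and $r$ differ.

### 6.1 Optimal triples

Let $(h,h')$ be a move between states $z,z'\in\mathcal A$, and let $s$ be a shadow of $z$. Call the move *direct* if it takes place at $v$ or stays inside one class. By Lemma 8, $s\oplus h\oplus h'$ is then a shadow of $z'$.

**Lemma 14.** *In an optimal triple $(z,s,r)$, the vectors $s$ and $r$ agree on the free defect of $z$.*

*Proof.* Let $C$ be the class of this defect. Then $s$ agrees with $z$ on $H_v\cup H_C$. Suppose that $s(h)\ne r(h)$ for a half-edge $h\in H_w$ of the defect.

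If $w=v$, exchange $z_v$ toward $r_v$ at $h$. If $w\ne v$, exchange in $F_{w,C}$ toward the restriction of $r$. In the latter case we first obtain a move inside $C$ from the state equal to $z$ on $H_C$ and to $z^C$ elsewhere. By Theorem 7, it is also a move from $z$.

In both cases the move flips only half-edges on which $z$ and $r$ differ. It preserves a common label equal to 1, so the new state lies in $\mathcal A$. The move is direct and gives a triple of smaller distance, a contradiction. □

**Lemma 15.** *Let $(z,s,r)$ be optimal, and let a move of the free defect take $z$ to $z'$. Suppose that some label equals 1 in all of $z,z',r$. Then $z'$ occurs in an optimal triple with the same difference set.*

*Proof.* The hypothesis gives $z'\in\mathcal A$. Let the move be $(h,h')$.

Suppose first that it is direct, and put $s'=s\oplus h\oplus h'$. By Lemma 14, $h$ lies in a defect of $r$ and $r(h)\ne s'(h)$. Exchange $r$ toward $s'$ at $h$, in $D_v$ or the appropriate $F_{w,C}$. This is a step, giving $r'=r\oplus h\oplus h''$, and it preserves the common label. We have
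$$\|s'-r'\|_1=\|s'-r\|_1-2\le\|s-r\|_1.$$
Thus $(z',s',r')$ is optimal and $s(h')=r(h')$. Lemma 14 for the new triple gives $s'(h')=r'(h')$, so $h''=h'$. The difference set is unchanged.

Otherwise the move takes place at a node $w\ne v$ and goes from a class $C$ to another class $C'$. Then $w$ serves $C'$ in $z$, and $s_{C'}=z_{C'}\oplus g$ for some $g\in H_w$. Let $z''$ be obtained from $z'$ by putting $s_{C'}$ on $H_{C'}$. By Theorem 7, $z''\in\Omega$.

Either $z''=z'$, or the move $(g,h')$ inside $C'$ takes $z''$ to $z'$. Since $w$ is not a label node, $z,z',z''$ have the same labels, and $z''\in\mathcal A$. The vector $s$ is a shadow of $z''$, so $(z'',s,r)$ is optimal. If $z''\ne z'$, apply the direct case to the move $(g,h')$. □

### 6.2 Completion of the proof

*Proof of Lemma 12.* Take an optimal triple, with difference set $\Delta$ and common label $k$ equal to 1. A walk toward any $T_l$ preserves this label, so Lemma 15 applies all along it. The walk ends with free defect $e_l$. By Lemma 14, $\Delta$ avoids both half-edges of $e_l$. As this holds for every $l$, the state and the reduced configuration have identical labels in every triple with difference set $\Delta$.

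A move changes at most one label. Hence two states of $\mathcal A$ joined by a move have a common label equal to 1, and Lemma 15 now applies to every move within $\mathcal A$. Every $z\in\mathcal A$ therefore occurs in an optimal triple $(z,s,r)$ with difference set $\Delta$. By Lemma 14 and the definition of $Y$, we conclude that $\Delta\cap H_Y=\emptyset$.

For each such triple, (4) gives
$$\gamma=\delta(s)=\delta(r)\le\delta(t)\le\gamma.$$
Thus $\delta(t)=\gamma$, and no step from $t$ to $r$ flipped a half-edge outside $H_Y$. The vector $r_v\in D_v$ agrees with $z$ on $H_v\cap H_Y$ and with $t$ on $H_v\setminus H_Y$, as required. □
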